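\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{satz}{Theorem}[section]
\newtheorem{cor}[satz]{Corollary}
\newtheorem{lem}[satz]{Lemma}
\newtheorem{rem}[satz]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE\bf Efficient comparison of spectral densities\\[1mm] from samples of arbitrary lengths}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We estimate the $L_2$-distance between the spectral densities of two linear processes, and the three integrals of which it is composed, from samples of sizes $n_1\le n_2$. Joint asymptotic normality is proved under four moments, without a bound on $n_2/n_1$, and under smoothness of order $1/4$ in place of $1/2$. Some long memory processes are included. Above the critical smoothness the estimators attain the Gaussian information bound, and at the critical smoothness they come arbitrarily close to it. We show that neither statement can be improved. Finally, if nothing is assumed about the dependence between the samples and $n_2\approx n_1^\beta$, then the rate $\sqrt{n_1}$ is attainable if and only if the smoothness is at least $\max\{1/4,1/(2\beta)\}$.
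\end{abstract}

\section{Introduction}

When signals are classified, or recordings made before and after a treatment are compared, one wants to know how far apart the second order dynamics of two time series are. A convenient measure is the $L_2$-distance between their spectral densities. Tests of $L_2$-type are well developed for series of a common length [see Eichler (2008), Dette and Paparoditis (2009) and Dette et al.\ (2011)]. The closest predecessor of the present work is Preu{\ss} and Hildebrandt (2013), called PH below. For sample sizes $n_1\le n_2$, their Theorem 2.1 states that periodogram estimators of the three integrals which make up the distance are jointly asymptotically normal at rate $\sqrt{n_1}$. It assumes Gaussian innovations, short memory, H\"older smoothness above $1/2$ and a finite limit of $n_2/n_1$.

Later work on unequal lengths includes the wavelet test of Decowski and Li (2015) and the self-normalized tests of van Delft and Dette (2022), which allow nonlinear and functional data. Nadin et al.\ (2026) attain the minimax testing rate for independent Gaussian series with H\"older smoothness at least $1/2$. These papers do not address efficient estimation of the distance. For a single series, Deo and Chen (2000) and Fa\"y et al.\ (2002) give limit theorems for nonlinear functionals of the periodogram. Hasminskii and Ibragimov (1986) and Ginovyan (2003) construct efficient estimators of nonlinear functionals of a Gaussian spectral density. As far as we know, efficiency has been obtained only for smoothness above $1/2$.

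Write $\av g=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\,d\lambda$ and let $f_1,f_2$ be the spectral densities. Our targets are
\[
D_{ij}=\av{f_if_j}\quad(1\le i\le j\le2),\qquad D^2=\av{(f_1-f_2)^2}=D_{11}-2D_{12}+D_{22},
\]
and we also test
\begin{equation}\label{null}
\mathrm H_0:\ f_1=f_2 .
\end{equation}
In Section 2 we introduce new estimators and prove a joint central limit theorem. It weakens each of the four assumptions of PH listed above and gives the optimal Gaussian covariance. It also yields a test of \eqref{null} whose null limit is free of the dependence between the series. Section 3 shows that the smoothness condition and the covariance cannot be improved by any estimator. It then determines the exact smoothness threshold when the dependence between the samples is left unspecified. This threshold depends on how unequal the sample sizes are. The paper is theoretical and contains no simulations. Proofs are in the Appendix.

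Several ideas are borrowed. Sample splitting and the exponent $1/4$ are classical for quadratic functionals of independent data [see Bickel and Ritov (1988) and Gin\'e and Nickl (2008)]. Approximation by trigonometric polynomials is used as in Avram (1988) and Giraitis and Surgailis (1990). The lower bounds use second moments of mixtures [see Ingster and Suslina (2003)] and successive perturbations in the manner of Ritov and Bickel (1990).

\section{The test statistic}

We observe
\begin{equation}\label{model}
X_t^{(j)}=\sum_{l\in\Z}\psi_l^{(j)}Z_{t-l}^{(j)},\qquad t=1,\dots,n_j,\quad j=1,2,\quad n_1\le n_2 .
\end{equation}
The coefficients are real, square summable and not all zero. Each sequence $Z^{(j)}$ is i.i.d.\ with a fixed law of mean $0$, variance $1$ and finite fourth moment. Put $\|g\|_p=\av{|g|^p}^{1/p}$ and $g[h]=\av{ge^{\mathrm ih\cdot}}$, and let
\[
\Psi_j(\lambda)=\sum_l\psi_l^{(j)}e^{-\mathrm il\lambda},\qquad f_j=|\Psi_j|^2,\qquad\gamma_j(h)=f_j[h],\qquad R(f,r)=\sum_{|h|>r}f[h]^2 .
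\]
We omit the customary factor $1/(2\pi)$ in $f_j$, so our targets are fixed multiples of those in PH. The first assumption concerns each series separately, and the second concerns their dependence.

\begin{itemize}
\item[(A1)] $f_j\in L^4$ and $R(f_j,r)=o(r^{-1/2})$ as $r\to\infty$, for $j=1,2$.
\item[(A2)] Let $q=n_2/n_1$ and $\tau(t)=\lfloor qt\rfloor-\lfloor q-1\rfloor$. There are i.i.d.\ vectors $(\zeta_u^{(1)},\zeta_u^{(2)})$, $u\in\Z$, with a fixed law and correlation $\rho$, such that $Z_t^{(1)}=\zeta^{(1)}_{\tau(t)}$ and $Z^{(2)}_t=\zeta^{(2)}_t$. If $\rho\ne0$, then either

(a) $f_j$ is bounded and $\sum_l|l|^{1/2}(\psi_l^{(j)})^2<\infty$ for $j=1,2$, or

(b) $\sum_l|l|^{3/4}(\psi_l^{(j)})^2<\infty$ for $j=1,2$.
\end{itemize}
The coupling through $\tau$ is the one proposed by PH. Independent series always satisfy (A2).

Fix an integer $K\ge7$, put $\ell=\lfloor n_1/K\rfloor$, and define for $a=1,\dots,K$ the blocks
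\[
I_1^a=\{(a-1)\ell+1,\dots,a\ell\},\qquad I_2^a=\{\tau((a-1)\ell+1),\dots,\tau(a\ell+1)-1\}.
\]
The map $\tau$ is strictly increasing, with $\tau(1)=1$ and $\tau(n_1+1)=n_2+1$. Hence all blocks are observed, $\tau(I_1^a)\subset I_2^a$, and $\ell\le|I_j^a|\sim n_j/K$. For an integer $m\le\ell/2$ let
\begin{equation}\label{est}
\hat\gamma_j^a(h)=\frac1{|I_j^a|-|h|}\sum_{t,\,t+h\in I_j^a}X^{(j)}_tX^{(j)}_{t+h},\qquad
\hat D_{ij}=\frac1K\sum_{a=1}^K\sum_{|h|\le m}\hat\gamma_i^a(h)\,\hat\gamma_j^{a+i+j-1}(h),
\end{equation}
and $\hat D^2=\hat D_{11}-2\hat D_{12}+\hat D_{22}$. Block indices are read modulo $K$. The three estimators use the shifts $1$, $2$ and $3$. Since $K\ge7$, no unordered pair of block indices is used twice.

With $\xi_j^a=\hat\gamma_j^a-\gamma_j$ and $L_j^a(\phi)=\sum_{|h|\le m}\phi[h]\xi_j^a(h)$ we have the identity
\begin{gather}
\hat D_{ij}-D_{ij}=L_{ij}+W_{ij}-\sum_{|h|>m}\gamma_i(h)\gamma_j(h),\label{dec}\\
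L_{ij}=\frac1K\sum_a\bigl\{L_i^a(f_j)+L_j^a(f_i)\bigr\},\qquad
W_{ij}=\frac1K\sum_a\sum_{|h|\le m}\xi_i^a(h)\,\xi_j^{a+i+j-1}(h).\nonumber
\end{gather}
The terms $W_{ij}$ will be normalized by
\[
w_{ij}=4K\sum_{h=1}^m\frac1{(n_i-Kh)(n_j-Kh)}\asymp\frac m{n_in_j}.
\]
Suppose that $q\to Q\in[1,\infty]$, and put $Q_1=1$, $Q_2=Q$ and $\kappa_{ij}=\mathrm{cum}(\zeta^{(i)}_0,\zeta^{(i)}_0,\zeta^{(j)}_0,\zeta^{(j)}_0)$. Let $G_j(g)$, for real even $g\in L^2$, be centred jointly Gaussian variables with
\begin{equation}\label{cov}
\begin{split}
\Cov(G_j(g),G_j(g'))&=Q_j^{-1}\bigl\{2\av{gg'}+\kappa_{jj}\av g\av{g'}\bigr\},\\
\Cov(G_1(g),G_2(g'))&=Q^{-1}\Bigl\{2\rho^2\sum_{h\in\Z}g[h]\,g'[Qh]+\kappa_{12}\av g\av{g'}\Bigr\}.
\end{split}
\end{equation}
Here $g'[\cdot]$ is interpolated linearly between the integers, and $G_2=0$ if $Q=\infty$. Let $\Sigma^*$ be the covariance matrix of
\[
\bigl(2G_1(f_1^2),\ G_1(f_1f_2)+G_2(f_1f_2),\ 2G_2(f_2^2)\bigr).
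\]
Vectors and diagonal matrices below are indexed by $ij=11,12,22$.

\begin{satz}\label{thm1}
Assume (A1) and (A2). Let $n_1\to\infty$, $n_2/n_1\to Q\in[1,\infty]$ and $m\to\infty$ with $m\le\ell/2$.
\begin{itemize}
\item[(i)] The vectors $(\sqrt{n_1}L_{ij})$ and $(W_{ij}/\sqrt{w_{ij}})$ converge jointly in distribution to independent centred normal vectors with covariance matrices $\Sigma^*$ and $\diag(\av{f_i^2f_j^2})$.
\item[(ii)] If $m=o(n_1)$ and $\sqrt{n_1}R(f_j,m)\to0$ for $j=1,2$, then
\begin{equation}\label{clt}
\sqrt{n_1}\bigl(\hat D_{11}-D_{11},\ \hat D_{12}-D_{12},\ \hat D_{22}-D_{22}\bigr)^T\xrightarrow{\ D\ }N(0,\Sigma^*).
\end{equation}
\item[(iii)] If $m/n_1\to c>0$, then \eqref{clt} holds with $\Sigma^*+\diag(\omega_{ij}\av{f_i^2f_j^2})$ in place of $\Sigma^*$, where
\[
\omega_{ij}=4K\int_0^c\frac{dx}{(Q_i-Kx)(Q_j-Kx)}\le8Kc .
\]
\end{itemize}
\end{satz}

The single choice $m=\lfloor\ell/\log\ell\rfloor$ gives (ii) whenever $R(f_j,r)=O(r^{-2s})$ for some $s>1/4$, so $s$ need not be known. Part (iii) covers the whole class (A1), with an excess variance that is as small as we please.

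Under \eqref{null}, both the linear terms and the truncation errors cancel in $\hat D^2$. Put
\[
\hat f(\lambda)=\frac1K\sum_a\sum_{|h|\le\sqrt{n_1}}\hat\gamma_2^a(h)e^{-\mathrm ih\lambda},\qquad
\hat s^2=(w_{11}+4w_{12}+w_{22})\av{\hat f^4}.
\]

\begin{cor}\label{cor}
Assume (A1) and (A2). Let $n_1\to\infty$ and $m\to\infty$ with $m\le\ell/2$, and let $n_2\ge n_1$ be arbitrary. Under \eqref{null}, $\hat D^2/\hat s\xrightarrow{D}N(0,1)$. Rejecting when $\hat D^2/\hat s$ exceeds the standard normal $(1-\alpha)$-quantile gives a test of asymptotic level $\alpha$, which is consistent against every alternative with $D^2>0$.
\end{cor}

\begin{rem}\rm
The assumptions of PH imply (A1) and (A2)(a). Condition (A1) also holds for all H\"older densities of order above $1/4$. Stationary FARIMA processes with memory parameter $0<d<1/8$ satisfy (A1), (A2)(b) and the conditions of (ii) with $m=\lfloor\ell/\log\ell\rfloor$. Indeed, they have $f(\lambda)=O(|\lambda|^{-2d})$, $\gamma(h)=O(|h|^{2d-1})$ and $\psi_l=O(|l|^{d-1})$.

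For independent Gaussian series the asymptotic variances compare as follows. The values of PH are given in our normalization and include the factor $1/\pi$ that appears in their proof.
\[
\begin{array}{l|ccc}
&D_{11}&D_{12}&D_{22}\\\hline
\text{PH}&10\av{f_1^4}&6\av{f_1^2f_2^2}&10\av{f_2^4}\\
\text{Theorem \ref{thm1}(ii)}&8\av{f_1^4}&(2+2/Q)\av{f_1^2f_2^2}&(8/Q)\av{f_2^4}
\end{array}
\]
Under \eqref{null}, $\hat D^2$ is of order $\sqrt m/n_1$, compared with $n_1^{-1/2}$ for their statistic.
\end{rem}

\begin{rem}\rm
A change of statistic is needed even for Gaussian white noise. Let $X^{(j)}=Z^{(j)}$, $\rho\neq0$ and $n_2=n_1+2$, so that $\tau(t)=t+\lfloor2t/n_1\rfloor$. Let $J_j(\lambda)=n_j^{-1/2}\sum_tX_t^{(j)}e^{-\mathrm it\lambda}$ and $\lambda_k=2\pi k/n_1$. Uniformly in $k$, and up to $O(1/n_1)$,
\[
\E\,\overline{J_1(\lambda_k)}J_2(\lambda_{k+1})
=\rho\int_0^{1/2}e^{-2\pi\mathrm ix}dx+\rho e^{-\mathrm i\lambda_k}\int_{1/2}^1e^{-2\pi\mathrm ix}dx
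=\frac{\rho(1-e^{-\mathrm i\lambda_k})}{\pi\mathrm i}.
\]
PH estimate $D_{12}=1$ by the average of $|J_1(\lambda_k)J_2(\lambda_{k+1})|^2$ over $0<\lambda_k<\pi$. This average is bounded in $L^2$, and by Isserlis' formula its mean is at least $1+2\rho^2/\pi^2+o(1)$. It is therefore inconsistent, and their theorem requires an additional restriction when $\rho\ne0$. Theorem \ref{thm1} covers this example.
\end{rem}

\begin{rem}\label{remci}\rm
Confidence intervals for $D^2$ require no estimate of $\rho$ or $\kappa_{ij}$. We use a $t$-statistic over blocks, as in Ibragimov and M\"uller (2010). Let $\hat\Delta^a=\hat\gamma_1^a-\hat\gamma_2^a$, let a bar denote the average over $a$, and put
\[
Y_a=2\sum_{|h|\le n_1^{1/4}}\bar\Delta(h)\hat\Delta^a(h),\qquad S^2=\frac1{K(K-1)}\sum_a(Y_a-\bar Y)^2 .
\]
In case (ii), if the asymptotic variance of $\sqrt{n_1}\hat D^2$ is positive, then $(\hat D^2-D^2)/S\xrightarrow{D}t_{K-1}$.
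\end{rem}

\section{Optimality}

\subsection{Independent samples}

In this section $\tilde D$ denotes an arbitrary sequence of estimators based on both samples.

\begin{satz}\label{thm2}
Let the series be independent and Gaussian, and let $n_2/n_1\to Q\in[1,\infty]$.
\begin{itemize}
\item[(i)] Let $f_j\in L^4$ be positive almost everywhere and let $v\in\R^3$. For real even trigonometric polynomials $u_1,u_2$, let $\vartheta(t)$ be the value of $\sum_{i\le j}v_{ij}D_{ij}$ at the densities $f_j(1+tu_j)$. Then
\[
\sup_{u_1,u_2}\ \lim_{M\to\infty}\ \liminf_{n_1\to\infty}\ \sup_{|t|\le M/\sqrt{n_1}}n_1\E_t(\tilde D-\vartheta(t))^2\ \ge\ v^T\Sigma^*v .
\]
If instead $f_1\in L^2\setminus L^4$, the left side is infinite for the target $D_{11}$.
\item[(ii)] Let $f_2\equiv1$. There is no $\tilde D$ such that $\sqrt{n_1}(\tilde D-D^2)$ has a centred, possibly degenerate, normal limit for every $f_1\ge1/2$ that is H\"older continuous of order $1/4$.
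\item[(iii)] Let $f_2\equiv1$. There is no $\tilde D$ which has the efficient expansion
\begin{equation}\label{eff}
\tilde D-D^2=L_{11}-2L_{12}+L_{22}+o_P(n_1^{-1/2})
\end{equation}
for every continuous $f_1\ge1/2$ that satisfies (A1).
\end{itemize}
\end{satz}

The choice of $m\to\infty$ in \eqref{eff} is immaterial, by Step 1 of the proof of Theorem \ref{thm1}. Part (i) is the two-sample form of the classical information bound [see Hasminskii and Ibragimov (1986)]. It shows that $\Sigma^*$ is optimal and explains the $L^4$ condition. Part (ii) shows that $o(r^{-1/2})$ in (A1) cannot be replaced by $O(r^{-1/2})$. Part (iii) shows that no single estimator is efficient on the whole class (A1), although Theorem \ref{thm1}(iii) comes arbitrarily close.

\subsection{Unspecified dependence}

We now drop (A2). For $s>0$, let $\mathcal P_s$ be the set of all joint laws of the two samples under which each sample is centred, stationary and Gaussian, with
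\[
1/2\le f_j\le2\qquad\text{and}\qquad R(f_j,r)\le r^{-2s}\quad\text{for all }r\ge1 .
\]
The joint law need not be Gaussian.

\begin{satz}\label{thm3}
\begin{itemize}
\item[(i)] Assume \eqref{model} and (A1), with any joint law of the two series. If $m\to\infty$, $m=o(\min\{n_1,\sqrt{n_2}\})$ and $\sqrt{n_1}R(f_j,m)\to0$ for $j=1,2$, then $\hat D_{ij}-D_{ij}=L_{ij}+o_P(n_1^{-1/2})=O_P(n_1^{-1/2})$.
\item[(ii)] Let $n_2=\lfloor n_1^\beta\rfloor$ with $\beta\ge1$, and let $s^*=\max\{1/4,1/(2\beta)\}$. If $s\ge s^*$ and $m=\min\{\lceil n_1^{1/(4s)}\rceil,\lfloor\ell/2\rfloor\}$, then
\[
\sup_{P\in\mathcal P_s}\E_P|\hat D^2-D^2|=O(n_1^{-1/2}).
\]
If $s<s^*$, there is an $\eps>0$ such that
\[
\liminf_{n_1\to\infty}\ \inf_{\tilde D}\ \sup_{P\in\mathcal P_s}P\bigl(|\tilde D-D^2|\ge n_1^{-1/2+\eps}\bigr)\ge1/2 .
\]
\end{itemize}
\end{satz}

For samples of equal length, ignorance of the dependence thus raises the threshold from $1/4$ to $1/2$. The loss decreases as one sample becomes longer, and it disappears at $n_2=n_1^2$.

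\section{Appendix: Technical details}

Constants $C$ do not depend on $n_1,n_2,m$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product of arrays. For an interval $I$ of $k$ integers and a function $\Phi$ with real Fourier coefficients, put
\[
T(g)=(g[s-t])_{s,t\in I},\qquad S_h=(1_{\{s-t=h\}})_{s,t\in I},\qquad\Phi_I=(\Phi[t-u])_{t\in I,\,u\in\Z}.
\]
Then $\Phi_I\Phi_I^T=T(|\Phi|^2)$ and $\|T(g)\|_F^2\le k\|g\|_2^2$. Since $T(g)$ is a compression of a multiplication operator, both $T(g)T(g)^*$ and $T(g)^*T(g)$ are at most $T(|g|^2)$ in the positive semidefinite order.

\begin{lem}\label{lem1}
Let $\Phi,\Psi\in L^8$ have real Fourier coefficients, and put $M_h=\Phi_I^TS_h\Psi_I$. Then
\begin{itemize}
\item[(a)] $\|\Phi_I\|\le k^{1/8}\|\Phi\|_8$;
\item[(b)] $\|\sum_h\phi[h]M_h\|_F\le k^{1/2}\|\Phi\|_8\|\Psi\|_8\|\phi\|_4$ for trigonometric polynomials $\phi$ with real coefficients;
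\item[(c)] $\sum_{|h|,|h'|\le m}(M_h,M_{h'})^2\le(2m+1)k^2\|\Phi\|_8^4\|\Psi\|_8^4$;
\item[(d)] $\sum_h\sum_uM_h(u,u)^2\le Ck\|\Phi\|_4^2\|\Psi\|_4^2$.
\end{itemize}
\end{lem}

\noindent{\bf Proof:} Assume $\|\Phi\|_8=\|\Psi\|_8=1$, and put $g=|\Phi|^2$ and $g'=|\Psi|^2$. For a unit vector $x$, the function $\chi=|\sum_{t\in I}x_te^{\mathrm it\cdot}|^2$ has $\|\chi\|_1=1$ and $\|\chi\|_\infty\le k$. Hence $x^TT(g)x=\av{g\chi}\le\|\chi\|_{4/3}\le k^{1/4}$, which is (a).

Let $B=T(\phi)$ and $z=(g^2+g'^2)/2$. Then
\[
\|\Phi_I^TB\Psi_I\|_F^2=(T(g)B,BT(g'))\le\tfrac12\tr\{T(g)^2BB^T+T(g')^2B^TB\}
\le\tr\{T(z)T(|\phi|^2)\}=k\av{\tilde z|\phi|^2},
\]
where $\tilde z$ is a Fej\'er mean of $z$, so that $\|\tilde z\|_2\le1$. The Cauchy--Schwarz inequality gives (b). The display also shows that the Gram matrix of $(M_h)_{|h|\le m}$ is dominated by $k$ times the Toeplitz matrix of $\tilde z$ of order $2m+1$. The norm $\|\cdot\|_F$ is monotone on positive semidefinite matrices, so (c) follows.

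For (d), put $\Phi_u(\lambda)=\sum_{t\in I}\Phi[t-u]e^{-\mathrm it\lambda}$ and define $\Psi_u$ likewise. Parseval's identity gives $\sum_hM_h(u,u)^2=\|\Phi_u\Psi_u\|_2^2$. It therefore suffices to show that $\sum_u\|\Phi_u\|_4^4\le Ck\|\Phi\|_4^4$. Let $d=\sum_{t\in I}e^{-\mathrm it\cdot}$. For fixed $\lambda$, the numbers $\Phi_u(\lambda)$, $u\in\Z$, are the Fourier coefficients of $\Phi(\cdot)d(\lambda-\cdot)$. The inequalities of Hausdorff--Young and Young yield
\[
\sum_u\|\Phi_u\|_4^4\le\bigl\||\Phi|^{4/3}*|d|^{4/3}\bigr\|_3^3\le\|\Phi\|_4^4\|d\|_{4/3}^4\le Ck\|\Phi\|_4^4,
\]
because $|d(\lambda)|\le\min\{k,\pi/|\lambda|\}$. \hfill$\Box$

\medskip
Let $Y_u$, $u\in\Z$, be i.i.d.\ centred square integrable random vectors. A {\it form of order $r$} with kernel $H$ is a sum
\[
P=\sum\nolimits^{\ne}H(u_1,\dots,u_r)\,Y_{u_1,\nu_1}\cdots Y_{u_r,\nu_r}
\]
over pairwise distinct indices, with fixed coordinates $\nu_1,\dots,\nu_r$. Monomials with different index sets are orthogonal, so
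\begin{equation}\label{l2}
\E P^2\le r!\,\|H\|_F^2\prod_i\E Y_{0,\nu_i}^2 .
\end{equation}
Put $\mu(H)=\max|H|$ if $r=1$. If $r\ge2$, let $\mu(H)$ be the largest operator norm of a matrix obtained by using a nonempty proper subset of the arguments of $H$ as row index and the others as column index. The next lemma is a version for random vectors of the universality theorem of Nourdin et al.\ (2010), and the proof follows their method.

\begin{lem}\label{lem2}
Consider finitely many sequences of forms of fixed orders. Suppose that their kernels are finitely supported, vanish whenever two arguments coincide, and satisfy $\|H\|_F=O(1)$ and $\mu(H)\to0$. If the covariance matrix of the forms converges, then they converge jointly to the centred normal law with the limiting covariance.
\end{lem}

\noindent{\bf Proof:} First let the $Y_u$ be Gaussian. Then each form is a multiple Wiener--It\^o integral. A nontrivial contraction of its symmetrized kernel with itself has the shape $MM^T$, where $M$ is that kernel arranged as a matrix. Its norm is at most $\|M\|\|M\|_F\le C\mu(H)\|H\|_F\to0$. By the theorems of Nualart--Peccati and Peccati--Tudor, a vector of multiple integrals of fixed orders is asymptotically normal if its covariance converges and these contractions tend to zero [see Nourdin and Peccati (2012), Theorems 5.2.7 and 6.2.3].

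In general, let $P$ be a linear combination of the forms. We show that $\E e^{\mathrm iP}$ changes by $o(1)$ when the $Y_u$ are replaced by Gaussian vectors with the same covariance. By \eqref{l2}, truncating and recentring $Y_u$ at a high level changes both $P$ and its Gaussian counterpart by a uniformly small amount in $L^2$. So we may assume that $Y_u$ is bounded.

Replace the vectors one at a time. At index $u$, write $P=U+Y_u^TV$ with $(U,V)$ independent of $Y_u$. Let $\iota_u$ be the sum of the squared kernel entries that involve $u$. Burkholder's inequality, applied inductively to the largest index of each monomial, gives $\E|V|^4\le C\iota_u^2$. A second order Taylor expansion therefore bounds the effect of the replacement by $C\iota_u^{3/2}$. Finally, $\sum_u\iota_u=O(1)$ and $\max_u\iota_u\le C\max_H\mu(H)^2\to0$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm1}:} The last sum in \eqref{dec} is at most $\{R(f_i,m)R(f_j,m)\}^{1/2}$ in modulus, which is $o(n_1^{-1/2})$ in both (ii) and (iii). Moreover $n_1w_{ij}$ tends to $0$ in (ii) and to $\omega_{ij}$ in (iii). Hence it suffices to prove (i).

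For a block $I=I_j^a$ of length $k$, write $\Psi_I=(\Psi_j)_I$. Then
\[
\xi_j^a(h)=\sum_{u,v}A_h(u,v)(Z_u^{(j)}Z_v^{(j)}-\delta_{uv}),\qquad A_h=\Psi_I^TE_h\Psi_I,\qquad E_h=\frac{S_h+S_{-h}}{2(k-|h|)} .
\]
A centred quadratic form with matrix $A$ has variance at most $C\|A\|_F^2$. So Lemma \ref{lem1}(b) gives
\begin{equation}\label{xi}
\E\,\xi_j^a(h)^2\le C\|A_h\|_F^2\le C/n_j\qquad(|h|\le\ell/2).
\end{equation}
A superscript $[p]$ on a function denotes its Fej\'er mean of degree $p$. On a kernel, it means that $\Psi_j$ is replaced by $\Psi_j^{[p]}$. By (A1), $\Psi_j^{[p]}\to\Psi_j$ in $L^8$. The symbol $\eps_p$ denotes numbers that are independent of the sample sizes and tend to $0$ as $p\to\infty$. The symbols $O$ and $o$ refer to fixed $p$.

\medskip\noindent
{\bf Step 1: the linear terms.} Let $\phi\in L^4$ be real and even. The matrix of $L_j^a(\phi)$ is $k^{-1}\Psi_I^TT(\phi_n)\Psi_I$, where
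\[
\phi_n[h]=\phi[h]\,\frac k{k-|h|}\,1_{\{|h|\le m\}}.
\]
This multiplier has uniformly bounded variation and tends to $1$ for each $h$. Fourier partial sums are uniformly bounded on $L^4$ by M.~Riesz's theorem. Summation by parts therefore gives $\|\phi_n\|_4\le C\|\phi\|_4$, and the density of trigonometric polynomials gives $\|\phi_n-\phi\|_4\to0$. By Lemma \ref{lem1}(b),
\begin{equation}\label{lin}
\E L_j^a(\phi)^2\le C\|f_j\|_4^2\|\phi\|_4^2/n_j .
\end{equation}
For the same reason, using another cut-off that tends to infinity changes $L_j^a(\phi)$ only by $o_P(n_j^{-1/2})$.

Replace $\Psi_j$ and $\phi_n$ by $\Psi_j^{[p]}$ and $\phi^{[p]}$. By Lemma \ref{lem1}(b), this changes $\sqrt\ell L_j^a(\phi)$ by at most $\eps_p+o(1)$ in $L^2$. Put $g=\phi^{[p]}|\Psi_j^{[p]}|^2$. The new matrix agrees with $k^{-1}g[u-v]1_{\{u,v\in I\}}$ except in $O(1)$ entries of size $O(1/k)$ near the ends of $I$. So, up to $\eps_p+o(1)$ in $L^2$, $\sqrt\ell L_j^a(\phi)$ equals
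\[
U_j^a(g)=\frac{\sqrt\ell}k\sum_{u,v\in I}g[u-v](Z_u^{(j)}Z_v^{(j)}-\delta_{uv}).
\]
Take $Y_u=(\zeta_u^{(1)},\zeta_u^{(2)},(\zeta_u^{(1)})^2-1,(\zeta_u^{(2)})^2-1)$. Then $U_j^a(g)$ is the sum of a form of order one and a form of order two, both with bounded norm and $\mu=O(\ell^{-1/2})$. It involves only indices in $I_2^a$, so different values of $a$ give independent variables.

Treating the two orders separately, we find for real even trigonometric polynomials $g,g'$ that
\begin{align*}
\Cov(U_j^a(g),U_j^a(g'))&=\frac\ell{|I_j^a|}\Bigl\{(\kappa_{jj}+2)g[0]g'[0]+2\sum_{h\ne0}g[h]g'[h]\Bigr\}+o(1),\\
\Cov(U_1^a(g),U_2^a(g'))&=\frac\ell{|I_2^a|}\Bigl\{(\kappa_{12}+2\rho^2)g[0]g'[0]
+\frac{2\rho^2}\ell\sum_{h\ne0}g[h]\sum_{t,\,t+h\in I_1^a}g'[\tau(t+h)-\tau(t)]\Bigr\}.
\end{align*}
The difference $\tau(t+h)-\tau(t)$ takes only the values $\lfloor qh\rfloor$ and $\lfloor qh\rfloor+1$, between which $g'[\cdot]$ is affine. The fractional parts of $qt$ telescope, so the average of this difference over $t$ is $qh+O(|h|/\ell)$. The inner sum is therefore $\ell g'[qh]+O(1)$, and the covariances converge to \eqref{cov}.

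\medskip\noindent
{\bf Step 2: the main part of the quadratic terms.} From now on, relabel column $u$ of $(\Psi_1)_I$ as $\tau(u)$ and fill the other columns with zeros. Both series are then expressed through the $\zeta_u$, and no norm changes.

Fix $i\le j$ and $a\ne b$. Let $I=I_i^a$ and $J=I_j^b$ have lengths $k$ and $k'$. Write $\xi,A_h,E_h$ for the quantities belonging to $I$, and $\xi',B_h,E'_h$ for those belonging to $J$. Put $z_u=\zeta_u^{(i)}$, $z'_u=\zeta_u^{(j)}$ and
\begin{gather*}
\sigma^2=\frac m{n_in_j},\qquad W=\sum_{|h|\le m}\xi(h)\xi'(h),\qquad F=\sum_{|h|\le m}A_h\otimes B_h,\\
P(F)=\sum\nolimits^{\ne}F(u,v,u',v')z_uz_vz'_{u'}z'_{v'} .
\end{gather*}
Note that $\sigma\le n_j^{-1/2}\le m^{-1/2}$.

The array $F$ is linear in each of the four filters that it contains. It is a sum of four arrays $\sum_hc_hM_{\pm h}\otimes M'_{\pm h}$, with $M_h,M'_h$ as in Lemma \ref{lem1} and $|c_h|\le1/(kk')$. The squared norm of such an array is
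\[
\sum_{h,h'}c_hc_{h'}(M_{\pm h},M_{\pm h'})(M'_{\pm h},M'_{\pm h'}).
\]
By Cauchy--Schwarz and Lemma \ref{lem1}(c), its norm is at most $C\sigma$ times the product of the $L^8$ norms of the four filters. Hence
\begin{equation}\label{Fnorm}
\|F\|_F\le C\sigma,\qquad\|F-F^{[p]}\|_F\le\eps_p\sigma .
\end{equation}

Next we show that $\mu(F^{[p]})=O(\sigma/\sqrt m)$. The array $F^{[p]}$ arises from $F_0=\sum_hE_h\otimes E'_h$ by applying an operator of bounded norm in each argument, so it suffices to consider $F_0$. Its entries $F_0(s,s',t,t')$ are at most $C/(kk')$ and vanish unless $|s-s'|=|t-t'|\le m$. The norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. For the row indices $s$, $t$, $(s,s')$ and $(s,t)$ this gives the bounds
\[
\frac{C\sqrt{mk'}}{kk'},\qquad\frac{C\sqrt{mk}}{kk'},\qquad\frac{C\sqrt{kk'}}{kk'},\qquad\frac{Cm}{kk'} .
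\]
Each is $O(\sigma/\sqrt m)$, and the other cases follow by symmetry and transposition.

Define $F^*$ from $F^{[p]}$ by dropping the terms with $|h|\le4p$ and then deleting all entries outside $(I_2^a)^2\times(I_2^b)^2$. By \eqref{xi}, the dropped terms have norm $O(\sigma/\sqrt m)$. The deleted entries lie in at most $8p$ slices in which one argument is fixed, and the norm of such a slice is at most $\mu$ of the array. Consequently
\begin{equation}\label{Fstar}
\|F^{[p]}-F^*\|_F=o(\sigma),\qquad\mu(F^*)=o(\sigma).
\end{equation}
Since $A_h^{[p]}(u,u)=B_h^{[p]}(u,u)=0$ for $|h|>2p$, the array $F^*$ vanishes whenever two arguments coincide. Let $F^\Delta$ be the restriction of $F$ to such arguments. As $p$ is arbitrary, \eqref{Fnorm} and \eqref{Fstar} give
\begin{equation}\label{Fdiag}
\|F^\Delta\|_F=o(\sigma).
\end{equation}

To compute the variance of $P(F^*)$, let $g_i=|\Psi_i^{[p]}|^2$ and $4p<h,h'\le m$. The inner product $(A_h^{[p]},A_{h'}^{[p]})=\tr\{E_hT(g_i)E_{h'}T(g_i)\}$ vanishes if $|h-h'|>4p$. Otherwise
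\[
\tr\{S_hT(g_i)S_{h'}T(g_i)\}=0,\qquad\tr\{S_hT(g_i)S_{-h'}T(g_i)\}=(k-h)\,(g_i^2)[h-h']+O(1),
\]
so the inner product equals $(g_i^2)[h-h']/\{2(k-h)\}+O(k^{-2})$. The same calculation applies to $B_h^{[p]}$. Using $A_{-h}=A_h$, $B_{-h}=B_h$ and Parseval's identity, we obtain
\begin{equation}\label{varW}
\E P(F^*)^2=4\|F^*\|_F^2=\sum_{h=1}^m\frac{4\av{g_i^2g_j^2}}{(k-h)(k'-h)}+o(\sigma^2)=Kw_{ij}\{\av{g_i^2g_j^2}+o(1)\}.
\end{equation}

\medskip\noindent
{\bf Step 3: proof that $\E|W-P(F)|=o(\sigma)$.} Put $\varrho=\E z_0z_0'$. The cross-covariance matrix of the two blocks is $\Gamma=\varrho\Psi_I\Psi_J^T$. We claim that
\begin{equation}\label{leak}
\|\Gamma\|_F^2=o(n_j^{1/2}).
\end{equation}
If $i=j$, then $\|\Gamma\|_F^2\le\sum_{h\ge1}\min\{h,n_j\}\gamma_j(h)^2\le\sum_{0\le r<n_j}R(f_j,r)$, and (A1) applies. If $(i,j)=(1,2)$, we may assume $\rho\ne0$. Put $r_\nu=\sum_l\min\{|l|,n_\nu\}(\psi_l^{(\nu)})^2$. The columns of $\Psi_I$ outside $I_2^a$ have total squared norm at most $r_1$. The columns of $\Psi_J$ inside $I_2^a$ have total squared norm at most $r_2$. Hence
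\[
\|\Gamma\|_F^2\le2r_1\|\Psi_J\|^2+2r_2\|\Psi_I\|^2 .
\]
Under (A2)(a), the operator norms are bounded and $r_\nu=o(n_\nu^{1/2})$ by dominated convergence. Under (A2)(b), $r_\nu=o(n_\nu^{1/4})$ and Lemma \ref{lem1}(a) applies. This proves \eqref{leak}.

Let $N=\varrho\sum_hA_hB_h=\Psi_I^T(\sum_hE_h\Gamma E'_h)\Psi_J$. We have $\|E_h\|\le C/n_i$, $\|E_h'\|\le C/n_j$ and $\sigma\le n_j^{-1/2}$. Lemma \ref{lem1}(a) and \eqref{leak} therefore give
\begin{equation}\label{N}
\begin{split}
\|N\|_F&\le Cn_j^{1/4}\sigma^2\|\Gamma\|_F=o(\sigma),\\
|\varrho\tr N|&=\Bigl|\sum_h\tr(E_h\Gamma E_h'\Gamma^T)\Bigr|\le C\sigma^2\|\Gamma\|_F^2=o(\sigma).
\end{split}
\end{equation}

Split $\xi=\xi_d+\xi_o$ with $\xi_d(h)=\sum_uA_h(u,u)(z_u^2-1)$, and split $\xi'$ in the same way. Lemma \ref{lem1}(d) gives $\sum_{|h|\le m}\E\xi_d(h)^2\le C/n_i$. Applied to $A_h-A_h^{[p]}$, it also gives $\sum_{2p<|h|\le m}\E\xi_d(h)^2\le\eps_p/n_i$. The analogous bounds hold for $\xi_d'$, and \eqref{xi} holds for $\xi_o$. By Cauchy--Schwarz,
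\[
\E\Bigl|\sum_h\xi_d(h)\xi'(h)\Bigr|+\E\Bigl|\sum_h\xi_o(h)\xi_d'(h)\Bigr|\le C\bigl(\sqrt{p/m}+\sqrt{\eps_p}\bigr)\sigma ,
\]
with $C$ independent of $p$. The left side is thus $o(\sigma)$.

It remains to treat $\sum_h\xi_o(h)\xi_o'(h)$. The variables $y_u=z_uz_u'-\varrho$ are centred and square integrable. Sorting by the number of coinciding indices gives
\begin{align*}
\sum_h\xi_o(h)\xi_o'(h)-P(F)={}&4\sum\nolimits^{\ne}F(u,v,v,x)\,z_u(\varrho+y_v)z'_x\\
&+2\sum\nolimits^{\ne}F(u,v,v,u)(\varrho+y_u)(\varrho+y_v).
\end{align*}
This is an algebraic identity when all indices are restricted to a finite set. It extends to $\Z$ by convergence in $L^1$, since $A_h$ and $B_h$ are square summable. On multiplying out, the right side becomes a constant plus forms of order at most three. Up to numerical factors, their kernels are
\begin{gather*}
F(u,v,v,x),\qquad N(u,x)-\varrho F(u,u,u,x)-\varrho F(u,x,x,x),\\
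F(u,v,v,u),\qquad N(u,u)-\varrho F(u,u,u,u).
\end{gather*}
By \eqref{l2}, \eqref{Fdiag} and \eqref{N}, these forms have $L^2$ norm at most $C(\|F^\Delta\|_F+\|N\|_F)=o(\sigma)$. The constant is $2\varrho\tr N-2\varrho^2\sum_uF(u,u,u,u)$. By Lemma \ref{lem1}(d), the last sum is at most $C(n_in_j)^{-1/2}=o(\sigma)$ in modulus. Together with \eqref{N}, this completes the step.

\medskip\noindent
{\bf Step 4: conclusion.} Fix $p$. Consider the variables $U_j^a(g)$ for $\phi=f_1,f_2$, together with the $3K$ forms $P(F^*)/\sqrt{Kw_{ij}}$ for the pairs of blocks used in \eqref{est}. Every monomial of $P(F^*)$ has two indices in $I_2^a$ and two in $I_2^b$, and no pair $\{a,b\}$ occurs twice. These forms are therefore uncorrelated with each other and with the $U_j^a(g)$. By Lemma \ref{lem2}, the whole family is asymptotically normal, with the covariances \eqref{cov} and \eqref{varW}.

As $p\to\infty$, we have $|\Psi_j^{[p]}|^2\to f_j$ in $L^4$ and $\phi^{[p]}|\Psi_j^{[p]}|^2\to\phi f_j$ in $L^2$. The bilinear expressions \eqref{cov} are continuous on $L^2$, because $\sum_hg'[Qh]^2\le C\|g'\|_2^2$ for $Q\ge1$. By Steps 1--3, all approximation errors are at most $\eps_p+o(1)$ in $L^1$. We may therefore let $n_1\to\infty$ and then $p\to\infty$ in the characteristic functions.

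It follows that the variables $\sqrt\ell L_j^a(\phi)$ converge jointly to $K$ independent copies, indexed by $a$, of the family $G_j(\phi f_j)$. The variables $W/\sqrt{Kw_{ij}}$ converge to $N(0,\av{f_i^2f_j^2})$ variables, which are independent of these copies and of each other. Averaging over $a$ proves (i). \hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor} and Remark \ref{remci}:} The polynomial $e=\hat f-\E\hat f$ has degree at most $\sqrt{n_1}$. By \eqref{xi},
\[
\|e\|_4^2\le\|e\|_\infty\|e\|_2\le Cn_1^{1/4}\|e\|_2^2=O_P(n_1^{-1/4}).
\]
Also $\E\hat f\to f_2$ in $L^4$, so $\av{\hat f^4}\to\av{f_2^4}$ in probability. Under \eqref{null}, $\hat D^2=W_{11}-2W_{12}+W_{22}$. Apply Theorem \ref{thm1}(i) along subsequences on which $q$ and the ratios $w_{ij}/w_{11}$ converge, allowing $Q=\infty$. Under an alternative, $\hat D^2\to D^2>0$ and $\hat s\to0$ in probability.

For the remark, put $V_a=2L_1^a(f_1-f_2)-2L_2^a(f_1-f_2)$. By \eqref{xi} and Step 1, $Y_a-\bar Y=V_a-\bar V+o_P(n_1^{-1/2})$. Moreover $\hat D^2-D^2=\bar V+o_P(n_1^{-1/2})$. By Step 4, the $\sqrt{n_1}V_a$ are asymptotically i.i.d.\ centred normal, and the continuous mapping theorem applies. \hfill$\Box$

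\medskip\noindent
{\bf Proof of Theorem \ref{thm2}(i):} Consider one series, observed on $I=\{1,\dots,n\}$, with density $f(1+tu)$, and put $\Psi=\sqrt f$. Let $\Pi$ be the orthogonal projection of $\ell^2(\Z)$ onto the span of the rows of $\Psi_I$. Let $\Pi_I$ be the coordinate projection onto $I$, and let $\mathcal U$ be convolution with $u[\cdot]$. The Fisher information at $t=0$ is
\[
\tfrac12\|T(f)^{-1/2}T(fu)T(f)^{-1/2}\|_F^2=\tfrac12\|\Pi\,\mathcal U\,\Pi\|_F^2 .
\]
At $t$ it differs from this by a factor $1+O(t)$.

Since $\Psi\ne0$ almost everywhere, the shifts of $\Psi[\cdot]$ span a dense subspace of $\ell^2(\Z)$. Thus, for each $\eps>0$, all but $O(1)$ of the coordinate vectors indexed by $I$ lie within $\eps$ of the range of $\Pi$. It follows that $\|\Pi-\Pi_I\|_F^2=2n-2\tr(\Pi\Pi_I)=o(n)$, and the information is $n\av{u^2}/2+o(n)$.

We have $\vartheta'(0)=\av{g_1u_1}+\av{g_2u_2}$ with $g_j=2v_{jj}f_j^2+v_{12}f_1f_2$. The van Trees inequality bounds the Bayes risk from below by the squared prior mean of $\vartheta'$, divided by the sum of the mean Fisher information and the information of the prior [see Gill and Levit (1995)]. A rescaled smooth prior on $|t|\le M/\sqrt{n_1}$ has information $Cn_1/M^2$. We obtain the limiting lower bound
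\[
\frac{2\vartheta'(0)^2}{\av{u_1^2}+Q\av{u_2^2}},
\]
where we take $u_2=0$ and omit its term if $Q=\infty$. The supremum over $u_1,u_2$ is $2\av{g_1^2}+2\av{g_2^2}/Q=v^T\Sigma^*v$. It is infinite if $g_1\notin L^2$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm2}(ii):} Write $D^2(g)=\av{(g-1)^2}$ and suppose that $\tilde D$ exists. Start with $g_1=1$ and $N_0=8^4$. Given $g_k$, choose $N_k\ge16N_{k-1}$ so large that, for $f_1=g_k$ and $n_1=N_k$,
\[
P\bigl(\sqrt{N_k}\{\tilde D-D^2(g_k)\}\le1\bigr)\ge1/2 .
\]
Put $g_{k+1}=g_k+2N_k^{-1/4}\cos(N_k\lambda)$. All $g_k$ and their limit $g_\infty$ are at least $1/2$, and the lacunary series $g_\infty$ is H\"older continuous of order $1/4$.

The functions $g_k$ and $g_\infty$ have the same coefficients at lags below $N_k$, so they give the same law to a sample of size $N_k$. But $D^2(g_\infty)\ge D^2(g_k)+2N_k^{-1/2}$. Under $g_\infty$ we therefore have $P(\sqrt{N_k}\{\tilde D-D^2\}\le-1)\ge1/2$ for every $k$. This contradicts a centred normal limit. \hfill$\Box$

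\medskip\noindent
{\bf Proof of Theorem \ref{thm2}(iii):} Write $n=n_1$ and suppose that $\tilde D$ exists. For $f_1=g$, the leading term in \eqref{eff} is the statistic
\[
\Lambda_g=\frac2K\sum_a\sum_{|h|\le m}(g-1)[h]\,\bigl\{\hat\gamma_1^a(h)-\hat\gamma_2^a(h)-(g-1)[h]\bigr\}.
\]
By \eqref{lin} and Chebyshev's inequality, there is an $\eta\in(0,1/4]$ such that
\begin{equation}\label{cheb}
P(\sqrt n|\Lambda_g|>1/4)\le1/4
\end{equation}
whenever $\|g-1\|_\infty\le\eta$, the true density satisfies $f_1\le2$, and $f_1[h]=g[h]$ at all lags with $(g-1)[h]\ne0$. Choose $\eta_k>0$ with $\sum_k4\eta_k^{1/4}\le\eta$. We construct trigonometric polynomials $g_k$ of degree at most $N_{k-1}$, starting with $g_1=1$ and $N_0=1$.

Given $g=g_k$, let $r=\lfloor\eta_kn\rfloor$, with $n$ so large that $r>N_{k-1}$. Define $y>0$ by $2ry^2=n^{-1/2}$, and put
\[
e_x(\lambda)=2y\sum_{h=r+1}^{2r}x_h\cos(h\lambda).
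\]
For uniform random signs $x$ we have $\|e_x\|_2^2=n^{-1/2}$ and $\E\|e_x\|_4^4\le3(4ry^2)^2=12/n$. So $\Omega=\{x:\|e_x\|_4^4\le24/n\}$ contains at least half of the sign vectors. On $\Omega$ we have $\|e_x\|_\infty^4\le(8r+1)\|e_x\|_4^4\le256\eta_k$.

Let $\bar P$ be the average over $x\in\Omega$ of the laws with $f_1=g+e_x$. We bound the second moment of $d\bar P/dP_g$. Put $A_x=T(g)^{-1/2}T(e_x)T(g)^{-1/2}$, with matrices of order $n$. On $\Omega$,
\[
\|A_x\|\le1/2,\qquad\tr A_x^4\le16\|T(e_x^2)\|_F^2\le384 .
\]
Under $P_g$, the expected product of the likelihood ratios for $x,x'\in\Omega$ equals
\[
\det(\mathrm{Id}-A_xA_{x'})^{-1/2}\le\exp\{\tfrac12\tr(A_xA_{x'})+\|A_xA_{x'}\|_F^2\}\le e^{384}\exp(\tfrac12x^THx').
\]
Here $H$ is the positive semidefinite matrix of the bilinear form $\tr(A_xA_{x'})$ on $\R^r$. Since $\|A_x\|_F^2\le4n\|e_x\|_2^2=8ny^2|x|^2$, we have $\|H\|\le4\sqrt n/r$. For independent uniform signs,
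\[
\E\exp(x^THx'/2)\le\E\exp(|Hx|^2/8)\le e^{2n/r}.
\]
The second moment is thus at most $4e^{384+2n/r}$, which is bounded in $n$.

Hence the remainder in \eqref{eff} at $g$ is also $o_P(n^{-1/2})$ under $\bar P$. By \eqref{cheb}, there are a large $n=N_k$ and an $x\in\Omega$ such that, under $g_{k+1}=g_k+e_x$,
\[
P\bigl(\sqrt{N_k}\{\tilde D-D^2(g_k)\}\le1/2\bigr)\ge1/2 .
\]
The $g_k$ converge uniformly to some $g_\infty$ with $\|g_\infty-1\|_\infty\le\eta$. It satisfies (A1), because $\sum_h|h|^{1/2}g_\infty[h]^2\le\sum_k\sqrt{2\eta_k}<\infty$. At sample size $N_k$ the laws under $g_{k+1}$ and $g_\infty$ coincide, while $D^2(g_\infty)\ge D^2(g_k)+N_k^{-1/2}$. So under $g_\infty$ we have $P(\sqrt{N_k}\{\tilde D-D^2\}\le-1/2)\ge1/2$ for every $k$. This contradicts \eqref{eff} and \eqref{cheb} at $g_\infty$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm3}, upper bounds:} The bounds \eqref{xi} and \eqref{lin}, and Steps 2 and 3 for $i=j$, involve only one series at a time. They give $\E|L_{ij}|\le Cn_1^{-1/2}$ and $\E|W_{jj}|\le C\sqrt m/n_j$. For every joint law, \eqref{xi} and Cauchy--Schwarz give $\E|W_{12}|\le Cm/\sqrt{n_1n_2}$. Part (i) now follows from \eqref{dec}.

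On $\mathcal P_s$ with $s\ge1/4$, take $\Psi_j=\sqrt{f_j}$. The constants are then uniform. To see this for $W_{jj}$, use $\|F^\Delta\|_F\le\|F\|_F\le C\sigma$ and $\|\Gamma\|_F^2\le\sum_{0\le r<n_j}R(f_j,r)\le C\sqrt{n_j}$ in Step 3. Therefore
\[
\sup_{\mathcal P_s}\E|\hat D^2-D^2|\le C\bigl(n_1^{-1/2}+m^{-2s}+m/\sqrt{n_1n_2}\bigr).
\]
For $s\ge s^*$ and the stated $m$, this is $O(n_1^{-1/2})$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm3}, lower bound:} Write $n=n_1$. If $s<1/4$, take independent samples with $f_2=1$. The choices $f_1=1$ and $f_1=1+n^{-s}\cos(n\lambda)$ give the same law, while their values of $D^2$ differ by $n^{-2s}/2$. This settles that case.

Now let $1/4\le s<1/(2\beta)$, so that $\beta<2$ and $s<1/2$. We construct two indistinguishable mixtures. The spectral densities are correlated in one of them, and the sampling errors are correlated in the other. Choose $\eps>0$ with $\beta/2+5\eps<1$ and $s\beta+7\eps<1/2$, and put
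\[
N=\lceil n^{\beta/2+5\eps}\rceil,\qquad\delta^2=n^{-1/2+2\eps},\qquad k_j=\lceil10n_j/N\rceil,\qquad t_j=n^\eps\sqrt{k_j}.
\]
Then $k_j$ grows like a positive power of $n$, $\delta^2t_1t_2=O(n^{-\eps})$, and $\delta^2N^{2s}\log^2n\to0$.

\smallskip
{\it The densities.} Divide $[0,\pi]$ into $N$ equal bands. For $\theta\in\R^N$, let $f_\theta$ be the even function equal to $e^{\theta_\nu}$ on band $\nu$. Put $\Theta=\{\theta:\max_\nu|\theta_\nu|\le2\delta\log n\}$. For $\theta\in\Theta$, Parseval's identity gives
\[
R(f_\theta,r)\le Cr\int_0^{1/r}\|f_\theta(\cdot+x)-f_\theta\|_2^2\,dx\le C\delta^2\log^2n\,\min\{1,N/r\}\le C\delta^2\log^2n\,(N/r)^{2s}.
\]
So $f_\theta$ satisfies the conditions in $\mathcal P_s$ for large $n$.

\smallskip
{\it Reduction to a location model.} Fix $j$. On band $\nu$, take the Gauss--Legendre rule for $d\lambda/\pi$ with $k_j$ nodes $\lambda_{\nu i}$. Its weights $a_{\nu i}$ are positive, and it is exact for polynomials of degree below $2k_j$. By Taylor's formula, its error for $\cos(h\lambda)$ with $|h|\le n_j$ is at most
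\[
\frac2N\,\frac{(\pi n_j/N)^{2k_j}}{(2k_j)!}\le\frac2Ne^{-k_j}.
\]
With i.i.d.\ standard normal $\eta_{\nu i},\eta'_{\nu i}$, put
\[
\tilde X_t^{(j)}=\sum_{\nu=1}^Ne^{\theta_{j\nu}/2}\sum_{i=1}^{k_j}\sqrt{a_{\nu i}}\,\{\eta_{\nu i}\cos(t\lambda_{\nu i})+\eta'_{\nu i}\sin(t\lambda_{\nu i})\},\qquad t=1,\dots,n_j .
\]
For $\theta_j\in\Theta$, its covariance matrix differs entrywise by at most $4e^{-k_j}$ from $T(f_{\theta_j})\ge\mathrm{Id}/2$. By Pinsker's inequality, its law is within $Cn_je^{-k_j}=o(1)$ of $N(0,T(f_{\theta_j}))$ in total variation.

In each band, write the vector $(\eta_{\nu i},\eta'_{\nu i})_i$ as $\sqrt2e^{e_{j\nu}/2}$ times an independent uniform direction. The variable $e_{j\nu}$ is the logarithm of a Gamma$(k_j,1)$ variable, with density $p_j(x)\propto\exp(k_jx-e^x)$. Then $\tilde X^{(j)}$ is a fixed function of the directions and of
\[
V_{j\nu}=\theta_{j\nu}+e_{j\nu},\qquad\nu=1,\dots,N .
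\]
We keep all directions independent of each other and of everything else. We let the pairs $(e_{1\nu},e_{2\nu})$ be i.i.d.\ with any law that has marginals $p_1$ and $p_2$. For $\theta_1,\theta_2\in\Theta$, a maximal coupling changes each $\tilde X^{(j)}$ into a vector with law exactly $N(0,T(f_{\theta_j}))$, and the probability of a change is uniformly $o(1)$. Thus the law of $(\tilde X^{(1)},\tilde X^{(2)})$ is uniformly within $o(1)$ of a member of $\mathcal P_s$ with densities $f_{\theta_1},f_{\theta_2}$.

\smallskip
{\it The two mixtures.} We have $p_j'(x)=(k_j-e^x)p_j(x)$. Let $u_j(x)$ be $(k_j-e^x)1_{\{|k_j-e^x|\le t_j\}}$ minus its mean under $p_j$, so that $|u_j|\le2t_j$. Each moment of a standardized Gamma$(k,1)$ variable is bounded uniformly in $k\ge1$. Hence $\int|u_jp_j-p_j'|=O(n^{-10})$, and also $\int|p_j'|\le\sqrt{k_j}=O(n)$. For large $n$,
\[
p^*(x,y)=p_1(x)p_2(y)\{1+\delta^2u_1(x)u_2(y)\}
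\]
is a probability density with marginals $p_1$ and $p_2$. Let $\varphi(x)=e^{-|x|/\delta}/(2\delta)$. Then
\[
\varphi^*(x,y)=\varphi(x)\varphi(y)+\delta^2\varphi'(x)\varphi'(y)=\varphi(x)\varphi(y)(1+\sgn x\,\sgn y)
\]
is a probability density with both marginals equal to $\varphi$.

Draw parameters and errors independently of each other, and independently over $\nu$, as follows:
\[
\begin{array}{lll}
\text{mixture 0:}&(\theta_{1\nu},\theta_{2\nu})\sim\varphi\otimes\varphi,&(e_{1\nu},e_{2\nu})\sim p^*;\\
\text{mixture 1:}&(\theta_{1\nu},\theta_{2\nu})\sim\varphi^*,&(e_{1\nu},e_{2\nu})\sim p_1\otimes p_2 .
\end{array}
\]
Since $\varphi'*p_j=\varphi*p_j'$, we have
\[
\varphi^**(p_1\otimes p_2)=(\varphi\otimes\varphi)*(p_1\otimes p_2+\delta^2p_1'\otimes p_2').
\]
The two densities of $(V_{1\nu},V_{2\nu})$ therefore differ by $O(n^{-9})$ in $L^1$. As $N\le n$ for large $n$, the two laws of $(\tilde X^{(1)},\tilde X^{(2)})$ differ by $o(1)$ in total variation.

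In both mixtures, $\theta_1,\theta_2\in\Theta$ with probability at least $1-2N/n^2$. The mean of $(\theta_{1\nu}-\theta_{2\nu})^2$ is $4\delta^2$ in mixture 0 and $2\delta^2$ in mixture 1. By the law of large numbers, $D^2=N^{-1}\sum_\nu(e^{\theta_{1\nu}}-e^{\theta_{2\nu}})^2$ equals $\{4+o_P(1)\}\delta^2$ and $\{2+o_P(1)\}\delta^2$, respectively.

The test that compares $\tilde D$ with $3\delta^2$ has error probabilities summing to at least $1-o(1)$. Hence, in one of the mixtures, $|\tilde D-D^2|\ge\delta^2/2$ with probability at least $1/2-o(1)$, uniformly in $\tilde D$. By the reduction above, the same holds under some member of $\mathcal P_s$. Since $\delta^2/2\ge n^{-1/2+\eps}$ for large $n$, the proof is complete. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. {\it Probab. Theory Related Fields} 79, 37--45.
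\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A} 50, 381--393.
\item Decowski, J. and Li, L. (2015). Wavelet-based tests for comparing two time series with unequal lengths. {\it J. Time Series Anal.} 36, 189--208.
\item Deo, R. S. and Chen, W. W. (2000). On the integral of the squared periodogram. {\it Stochastic Process. Appl.} 85, 159--176.
\item Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. {\it J. Time Series Anal.} 32, 447--461.
\item Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. {\it J. Roy. Statist. Soc. B} 71, 831--857.
\item Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. {\it J. Multivariate Anal.} 99, 968--1009.
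\item Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. {\it J. Time Series Anal.} 23, 523--553.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.
\item Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. {\it Bernoulli} 14, 47--61.
\item Ginovyan, M. S. (2003). Asymptotically efficient nonparametric estimation of nonlinear spectral functionals. {\it Acta Appl. Math.} 78, 145--154.
\item Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. {\it Probab. Theory Related Fields} 86, 87--104.
\item Hasminskii, R. Z. and Ibragimov, I. A. (1986). Asymptotically efficient nonparametric estimation of functionals of a spectral density function. {\it Probab. Theory Related Fields} 73, 447--461.
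\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. {\it J. Bus. Econom. Statist.} 28, 453--468.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.
\item Nourdin, I. and Peccati, G. (2012). {\it Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. {\it Ann. Probab.} 38, 1947--1985.
\item Preu{\ss}, P. and Hildebrandt, T. (2013). Comparing spectral densities of stationary time series with unequal sample sizes. {\it Statist. Probab. Lett.} 83, 1174--1183. Our comments refer to arXiv:1207.5659.
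\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist.} 18, 925--938.
\item van Delft, A. and Dette, H. (2022). Pivotal tests for relevant differences in the second order dynamics of functional time series. {\it Bernoulli} 28. arXiv:2004.04724.
\end{list}

\end{document}
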